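# Second-Order Convergence and a Quartic Error Floor for Over-the-Air Federated Learning with Smooth Slimmable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Air-FedSNN trains nested sub-models on heterogeneous devices and averages them block by block over the air. Its known convergence theorem controls only the squared gradient norm, up to a floor of order $(K/\hat S)L^2r^2$. Here $r$ measures the size of the masked parameters, $L$ is the smoothness constant, and at least $\hat S\ge1$ of the $K$ devices have full width in each round. We strengthen this theorem without changing the algorithm. We keep its unbiasedness and gradient-bound assumptions, require Lipschitz mini-batch gradients and $L_2$-Lipschitz Hessians, and use the property that inactive units of a slimmable network have zero gradient. For every width schedule independent of the training randomness, the floor becomes $L_2^2r^4/2$, with no dependence on $K$, $\hat S$ or the number of widths. Gaussian channel noise also drives the model away from saddle points. The average negative curvature has a floor of order $L_2r\sqrt{\Lambda\iota}$, where $\Lambda\le1+\ln(K/\hat S)$ and $\iota$ is logarithmic in the inverse noise level. A two-width example attains both floors up to constants, including the factor $\sqrt\iota$. A second example shows that the curvature guarantee fails without the inactive-unit property.

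**Index Terms**—Federated learning, over-the-air computation, slimmable neural network, saddle points, second-order stationarity.

## I. INTRODUCTION

Edge devices that take part in federated learning (FL) share a narrow uplink and differ widely in computing power. Over-the-air computation (AirComp) addresses the first difficulty by letting the channel add the local models. Slimmable neural networks (SNNs) [2] address the second by letting each device train a sub-model of its own width. Zhang, Zhang, Wang and Yang [1] combined the two in *Air-FedSNN*. Their Theorem 1 bounds the time-averaged squared gradient of the full model, up to an error floor caused by masking.

That theorem leaves two difficulties.

- *The floor is too coarse to detect width.* In an SNN, a stationary point of the narrowest sub-model, padded with zeros, is stationary for the full model. Adding arbitrary wide parameters of norm $r$ creates a squared gradient of at most $L^2r^2$. A floor of that order is therefore met even when the wide parameters are never trained.
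- *First-order stationarity does not exclude saddle points.* The padded points can be saddles. Channel noise might move the model off them, but masking adds a time-varying bias that can be far larger than the noise.

We treat both difficulties for the unchanged algorithm. Besides the smoothness, unbiasedness and moment conditions of Section IV, we assume Lipschitz Hessians and zero gradient at inactive units. The width schedule must be independent of the training randomness and, as in [1], must include a full-width device in each round. The contributions are as follows.

1) We prove that the masking bias is quadratic in the masked parameters. This gives the floor $L_2^2r^4/2$, free of any coverage factor.

2) We bound the negative curvature of the full loss, in expectation and on average over the first half of the run. The bound allows local steps, mini-batch noise, changing widths and unequal noise across blocks.

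3) We show that, for two widths, both floors are sharp up to constants. In particular, a cleaner channel can raise the curvature floor.

4) We show that, without the inactive-unit property, Air-FedSNN can remain at a strict saddle while its masking error tends to zero.

Section II discusses earlier work and Section III recalls the algorithm. Section IV gives the convergence theorem, Section V studies its tightness, and Section VI concludes. The longer proofs are in the appendices.

## II. RELATED WORKS

*1) AirComp-based FL:* Non-convex analyses of AirComp, including the recent [3] and [4], bound the gradient norm of a full-width model. That channel noise can help to leave saddle points was shown for principal component analysis in [5].

*2) SNN-based FL:* Block-wise averaging of nested sub-models goes back to HeteroFL [6]. Zhou *et al.* [7] proved a floor of order $(K/\hat S)L^2r^2$ for general masks, and [1] obtained a floor of the same order with AirComp and width-aware weights. FIARSE [8] assumes a bound on the gradient error caused by masking. Deng *et al.* [9] prove stationarity for a masked surrogate loss, with a residual for the original loss. All of these guarantees are first-order.

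*3) Saddle points:* Jin *et al.* [10] proved that perturbed stochastic gradient descent with unbiased gradients finds approximate second-order stationary points. Murata and Suzuki [11] treated local steps on full-width models. Yin *et al.* [12] allow bounded adversarial gradient errors, but they tune the perturbation to the error and lose a power of the dimension. That critical points of a narrow network embed in a wider one, often as saddles, is due to Fukumizu and Amari [13].

*4) Key Differences from Existing Works:* To our knowledge, Theorem 1 below is the first second-order guarantee for FL with heterogeneous widths. We also know of no earlier floor for block-wise averaging that is quartic in the masking error.

Our proofs use several known ideas. The coupling of two runs comes from [10], and the observation behind Lemma 1 from [13]. In place of the usual localization near a saddle, we track a Rayleigh quotient along the coupled runs, adapting the log-convexity method of Agmon and Nirenberg [14]. The tightness example combines a flashing ratchet [15] with the delayed loss of stability studied in [16].

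## III. THE AIR-FEDSNN FRAMEWORK

### A. Preliminary

Device $k\in\{1,\dots,K\}$ has a loss $F_k:\mathbb R^q\to\mathbb R$. The global loss $F$ is a convex combination of the $F_k$, with $F^*=\inf F>-\infty$. The initial model is $w^1$, and $\Delta=F(w^1)-F^*$.

The $J$ widths correspond to nested coordinate projections $P_1,\dots,P_J=I$, where width $1$ is the narrowest in use. With $P_0=0$, the projection onto block $j$ is $Q_j=P_j-P_{j-1}$. The masking error of a model is
$$r(w)=\|w-P_1w\|,\qquad r_t=r(w^t).$$

### B. Width Allocation and Local Model Training

In round $t$, device $k$ receives a width $m_k^t$. Its width ratio $\beta_k^t\in(0,1]$ is an increasing function of $m_k^t$. The device performs $\Gamma$ local steps:
$$w_k^{t,0}=P_{m_k^t}w^t,\qquad w_k^{t,l+1}=w_k^{t,l}-\eta P_{m_k^t}\,g_k(w_k^{t,l};\xi_k^{t,l}).\tag{1}$$
Here $g_k(\cdot\,;\xi)$ is a mini-batch gradient. The mini-batches are independent across devices, steps and rounds.

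Let $S_j^t$ count the devices with $m_k^t\ge j$. We require $\hat S=\min_tS_J^t\ge1$.

### C. AirComp-Based Model Aggregation

The width-aware weights and the aggregation map are
$$Z_j^t=\sum_{k:\,m_k^t\ge j}e^{\beta_k^t},\qquad \rho_{k,j}^t=\frac{e^{\beta_k^t}\,\mathbb 1\{m_k^t\ge j\}}{Z_j^t},\qquad \mathcal A^t(a)=\sum_{j,k}\rho_{k,j}^tQ_ja_k ,$$
where $a=(a_1,\dots,a_K)$. Put $h=\eta\Gamma$, and let $\bar g_k^t$ be the average of the $\Gamma$ masked gradients in (1). The server obtains
$$w^{t+1}=w^t-hg^t+z^t,\qquad g^t=\mathcal A^t(\bar g^t).\tag{2}$$

The channel noise $z^t\sim\mathcal N(0,\Sigma^t)$ is independent across rounds and of the mini-batches. We write $N_t=\operatorname{tr}\Sigma^t$ and fix $s>0$ with $\Sigma^t\succeq s^2I$ for all $t$. In [1], $N_t$ is bounded by $\sum_j\sigma_z^2/(S_j^t\sigma_j^t)^2$, where $\sigma_j^t$ are the power-scaling factors.

Widths and power-scaling factors are treated as fixed sequences. By conditioning, this covers random sequences that are independent of the mini-batches and the channel noise, provided the assumptions below hold for each realization. The allocation rule of [1] uses only energy and channel states, so it has this independence.

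## IV. CONVERGENCE ANALYSIS FOR AIR-FEDSNN

**Assumption 1** (Smoothness). Each map $g_k(\cdot\,;\xi)$ is $L$-Lipschitz, and $\mathbb E\,g_k(w;\xi)=\nabla F_k(w)$.

**Assumption 2** (Block-Wise Unbiasedness). For all $t,j,w$, $\ \sum_k\rho_{k,j}^tQ_j\nabla F_k(w)=Q_j\nabla F(w)$.

**Assumption 3** (Gradient Bound). For all $k,w$, $\ \mathbb E\|g_k(w;\xi)\|^2\le G^2$ and $\mathbb E\|g_k(w;\xi)-\nabla F_k(w)\|^2\le\sigma^2$.

These correspond to Assumptions 1, 2 and 4 of [1], with smoothness imposed on each mini-batch. Assumption 2 holds, for example, when all $F_k$ coincide. We do not impose the bound $r_t\le\varphi\|W\|$ used in [1], since Gaussian noise makes $r_t$ unbounded. Our results use moments of $r_t$ instead. The next two assumptions do not appear in [1].

**Assumption 4** (Lipschitz Hessian). Each $\nabla^2F_k$ is $L_2$-Lipschitz in operator norm, with $L_2>0$.

**Assumption 5** (Inactive Units). For all $k,m,w$, $\ (I-P_m)\nabla F_k(P_mw)=0$.

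Assumption 4 is the standard condition for second-order guarantees [10]. Assumption 5 is a property of the architecture.

**Lemma 1.** *Consider a feedforward network with a differentiable loss and differentiable activations that vanish at zero. Suppose each width keeps a subset of the hidden units and masks every weight and bias attached to the other hidden units. Then Assumption 5 holds for any data.*

*Proof.* Start from $P_mw$ and vary one masked parameter. If it feeds an inactive unit, the output is unchanged, because all outgoing weights of that unit are zero. Otherwise it is an outgoing weight of an inactive unit, and it multiplies an activation equal to zero. In both cases the partial derivative vanishes. ∎

Differentiating Assumption 5 and using the symmetry of the Hessian gives
$$P_m\nabla^2F_k(P_mw)(I-P_m)=0.\tag{3}$$
The same identity holds for $F$.

Three more lemmas describe one round. They hold under Assumptions 1–5 with $h\le1/(2L)$, and are proved in Appendix A. Define
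$$\Lambda=\min\{J,\ 1+\ln(K/\hat S)\},\qquad d=\eta(\Gamma-1)G,\qquad V=\frac{4\sigma^2/\Gamma+L^2d^2}{\hat S}.$$
Let $g^t(x)$ denote the direction in (2) when $w^t=x$, and let $v^t(x)=\mathbb E\,g^t(x)$.

**Lemma 2.** *For random vectors $a_k$, $\ \mathbb E\|\mathcal A^t(a)\|^2\le\Lambda\max_k\mathbb E\|a_k\|^2$. If they are independent and centered, $\Lambda$ may be replaced by $2/\hat S$.*

**Lemma 3.** *For every $x$,*
$$\|v^t(x)-\nabla F(x)\|\le\tfrac12L_2r(x)^2+\tfrac12\sqrt\Lambda\,Ld,\qquad \mathbb E\|g^t(x)-v^t(x)\|^2\le V.$$

**Lemma 4.** *Let $\delta=x-\tilde x$ and $H(x,\tilde x)=\int_0^1\nabla^2F(\tilde x+a\delta)\,da$. With common mini-batches, $\|g^t(x)-g^t(\tilde x)\|\le2\sqrt\Lambda L\|\delta\|$. Moreover,*
$$\|v^t(x)-v^t(\tilde x)-H(x,\tilde x)\delta\|\le\sqrt\Lambda\Big(2hL^2+L_2d+L_2\frac{r(x)+r(\tilde x)}2\Big)\|\delta\|.$$

We measure second-order stationarity by the negative curvature
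$$\lambda_t=\max\{0,\,-\lambda_{\min}(\nabla^2F(w^t))\}.$$
Also put
$$\bar r^4=\frac1T\sum_{t=1}^T\mathbb E\,r_t^4,\qquad \iota=\ln\Big(e+\frac{G}{L^2hs}\Big).$$

**Theorem 1.** *Let Assumptions 1–5 hold for a fixed schedule with $\hat S\ge1$. Let $0<h=\eta\Gamma\le1/(2L)$, and let $T$ be even. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w^t)\|^2\le\mathcal E:=\underbrace{\frac{2\Delta}{hT}}_{A}+\underbrace{\Lambda L^2d^2+\frac{4L\eta\sigma^2}{\hat S}}_{B}+\underbrace{\frac{L_2^2\bar r^4}{2}}_{C}+\underbrace{\frac L{hT}\sum_{t=1}^TN_t}_{D}.\tag{4}$$
*Moreover, for an absolute constant $c$,*
$$\frac2T\sum_{t=1}^{T/2}\mathbb E\,\lambda_t\le c\left[\sqrt{\Lambda\iota\big(L_2\sqrt{\mathcal E}+hL^3\big)}+\frac{\iota}{hT}\right].\tag{5}$$

*Proof.* See Appendix B. ∎

The terms $A$–$D$ play the same roles as in [1, Theorem 1]. We draw four conclusions.

1) **The floor is quartic and has no coverage factor.** If $\bar r\le\varphi\|W\|$, then $C\le L_2^2\varphi^4\|W\|^4/2$. The corresponding term of [1] is at least $2e(K/\hat S)L^2\varphi^2\|W\|^2$. Once $L_2\bar r\ll L$, the new floor also lies below the level $L^2\bar r^2$ that untrained wide parameters can reach.

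2) **The gradient bound also has a version without the new assumptions.** Under Assumptions 1–3 alone, (4) holds with $C$ replaced by $2\Lambda L^2T^{-1}\sum_t\mathbb E\,r_t^2$ (see Appendix A). The drift term has $\Lambda$ in place of $K/\hat S$, and $A$ and $D$ lose the factor $(1-2L\eta\Gamma)^{-1}$. The $\sigma^2$ term has no counterpart in [1], whose proof treats the aggregated gradient at $w^t$ as exact.

3) **Channel noise suffices to leave saddles.** No perturbation is added. The noise may be much smaller than the masking bias, because $s$ enters (5) only through $\iota$. The dimension $q$ enters only through $N_t$ and $s$.

4) **The other terms can be driven to zero.** Take $h=\Theta(T^{-1/2})$, and scale the power so that $s^2$ and $N_t$ are $\Theta(h^2)$. With the other problem parameters fixed, (4) is $O(T^{-1/2})+L_2^2\bar r^4/2$, and (5) is $O\big(\sqrt{\Lambda\ln T}\,(T^{-1/8}+L_2\bar r)\big)$.

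## V. TIGHTNESS OF THE CONVERGENCE BOUNDS

### A. Sharpness of Both Floors

The masking term contributes $O(L_2\bar r\sqrt{\Lambda\iota})$ to (5). The factor $\sqrt\iota$ cannot be removed.

**Theorem 2.** *For every sufficiently large $R$ and every even $T\in[R^8,e^{R^2}]$, there is an instance of Theorem 1 with $K=J=2$, $\Gamma=1$ and exact gradients such that:*

- *$L_2$ is an absolute constant, $\bar r^4\le2$ and $\iota\le9R^2$;*
- *$A$, $B$, $D$, $hL^3$ and $\iota/(hT)$ are all $O(1/R)$;*
- *the iterates satisfy*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w^t)\|^2\ge\frac13,\qquad \frac2T\sum_{t=1}^{T/2}\mathbb E\,\lambda_t\ge\frac R4\ge\frac{\sqrt\iota}{12}.$$

*Proof.* See Appendix C. ∎

Replacing $F(w)$, $h$, $s$ by $ab^3F(w/b)$, $h/(ab)$, $bs$ multiplies $L_2$ by $a$ and the trajectory by $b$, and leaves $\iota$ unchanged. Hence, for two widths, the floors $L_2^2\bar r^4$ and $L_2\bar r\sqrt\iota$ are attained up to constants at every scale.

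In the example, changing widths push the model through regions of negative curvature. A quiet channel lets it cross each region before the instability has time to grow.

### B. Necessity of the Inactive-Unit Property

**Proposition 1.** *There are a loss and a constant schedule satisfying Assumptions 1–4 with the following property. For $h=T^{-1/2}$, $s=1/T$ and $T\to\infty$, both $\bar r$ and the right side of (5) tend to $0$, while the left side tends to $2$.*

*Proof.* Let every device have the loss
$$F(x,y)=\cos(x-y)-3\cos(x+y),$$
with blocks $x$ and $y$. Use exact gradients, $\Gamma=1$, $\Sigma^t=s^2I$ and $w^1=0$. One device has full width and six have width ratio $1/2$. The weight of the full-width device in block 1 is $p=\sqrt e/(\sqrt e+6)<0.22$.

The origin is stationary. There, the Hessian of $F$ and the Jacobian of the aggregated direction are, respectively,
$$\begin{pmatrix}2&4\\4&2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}2&4p\\4&2\end{pmatrix}.$$
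The first has smallest eigenvalue $-2$. The second is self-adjoint for the norm $(x^2+py^2)^{1/2}$, with eigenvalues $2\pm4\sqrt p>0.12$. For small $h$, a noiseless round therefore shrinks this norm by a factor $1-h/10$ on a fixed neighborhood of the origin.

Except with probability smaller than every power of $1/T$, all noise coordinates are at most $s\ln T$ in absolute value. In that case all iterates are $O(T^{-1/2}\ln T)$. The gradients are bounded, so the moments of the iterates grow at most polynomially in $T$, and the exceptional event is negligible. Thus $\bar r\to0$, $\mathcal E=O(T^{-1/2})$ and $\iota=O(\ln T)$, while $\mathbb E\lambda_t\to2$ uniformly in $t$. ∎

## VI. CONCLUSION

Under Assumptions 1–5, and for schedules independent of the training randomness with a full-width device in each round, Air-FedSNN has a quartic gradient floor and leaves saddle points using only channel noise. Both floors are sharp for two widths. The bounds are informative when the masked parameters are small on average. As in [1], the global smoothness constants are an idealization, and ReLU networks are not covered.

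Open directions include: 1) deciding whether the factor $\Lambda$ in (5) is needed; 2) treating data that violate Assumption 2; and 3) treating width rules that react to the current model.

## APPENDIX A: PROOFS OF LEMMAS 2–4

We omit the round index throughout this appendix.

**Proof of Lemma 2.** Let $\bar\rho_k=\max_j\rho_{k,j}=\rho_{k,m_k}$. Every device in block $m_k$ has weight at least $e^{\beta_k}$, so $\bar\rho_k\le1/S_{m_k}$. The devices of any one width therefore contribute at most $1$ to $\sum_k\bar\rho_k$.

Order the devices by decreasing width. The $i$-th has $S_{m_k}\ge\max\{i,\hat S\}$. Together these facts give
$$\sum_k\bar\rho_k\le\Lambda,\qquad \sum_k\bar\rho_k^2\le2/\hat S.$$
Jensen's inequality in each block gives $\|\mathcal A(a)\|^2\le\sum_k\bar\rho_k\|a_k\|^2$. For independent centered vectors the cross terms vanish, so $\mathbb E\|\mathcal A(a)\|^2\le\sum_k\bar\rho_k^2\,\mathbb E\|a_k\|^2$. ∎

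**Proof of Lemma 3.** We first bound the masking bias
$$b=\nabla F(x)-\mathcal A\big((\nabla F_k(P_{m_k}x))_k\big).$$
For a function $U$ and $i\ge2$, put
$$D_iU=P_{i-1}\big[\nabla U(P_ix)-\nabla U(P_{i-1}x)\big].$$
Let $U_j=\sum_k\rho_{k,j}F_k$. Assumption 2 and summation over consecutive widths give
$$Q_jb=\sum_k\rho_{k,j}\sum_{i>m_k}Q_jD_iF_k=\sum_{i>j}Q_jD_i\Big(U_j-\frac{Z_i}{Z_j}U_i\Big).$$

Assumption 2 for block $j$ gives $Q_jD_iU_j=Q_jD_iF$. Assumption 2 for block $i$ says that $U_i-F$ does not depend on block $i$. Since $P_ix$ and $P_{i-1}x$ differ only in that block, $D_iU_i=D_iF$. Hence
$$b=\sum_{i\ge2}\Big[\sum_{j<i}\Big(1-\frac{Z_i}{Z_j}\Big)Q_j\Big]D_iF .$$
Each bracket has operator norm at most $1$.

Expand $\nabla F(P_ix)$ around $P_{i-1}x$. By (3), the linear term of $D_iF$ vanishes, so $\|D_iF\|\le\frac12L_2\|Q_ix\|^2$. Summing over $i\ge2$,
$$\|b\|\le\tfrac12L_2r(x)^2.\tag{6}$$

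Next we account for the local steps. The $l$-th local iterate is within $\eta lG$ of $P_{m_k}x$ in root mean square. Thus $\bar g_k-P_{m_k}\nabla F_k(P_{m_k}x)$ is the sum of two terms:

- an average of martingale differences, with root mean square at most $\sigma/\sqrt\Gamma$;
- a drift, with root mean square at most $Ld/2$.

Its mean has norm at most $Ld/2$, and its variance is at most $2\sigma^2/\Gamma+L^2d^2/2$. The devices are independent, so Lemma 2 and (6) prove both claims. ∎

Under Assumptions 1–3 alone, Lemma 2 gives $\|b\|\le\sqrt\Lambda Lr(x)$ in place of (6). Using this in Appendix B-A yields the variant of (4) stated in Section IV.

**Proof of Lemma 4.** Fix $k$ and write $P=P_{m_k}$. Let $y^l,\tilde y^l$ be the local iterates started from $Px,P\tilde x$ with common mini-batches. By Assumption 1,
$$\|y^l-\tilde y^l\|\le(1+\eta L)^l\|\delta\|\le2\|\delta\|.$$
The stochastic gradients therefore differ by at most $2L\|\delta\|$, and Lemma 2 gives the first claim. It also follows that $\|y^l-\tilde y^l-P\delta\|\le2hL\|\delta\|$.

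Define $H_k$ from $F_k$ as $H$ is defined from $F$. Then $\|H_k\|\le L$ and
$$\|H_k(x,\tilde x)-H_k(y,\tilde y)\|\le\tfrac12L_2\big(\|x-y\|+\|\tilde x-\tilde y\|\big).\tag{7}$$
The same bounds hold for $H$.

At step $l$, the difference of the masked gradients has conditional mean $PH_k(y^l,\tilde y^l)(y^l-\tilde y^l)$. We make four replacements in this expression.

1) Replacing $y^l-\tilde y^l$ by $P\delta$ costs at most $2hL^2\|\delta\|$.

2) Replacing $H_k(y^l,\tilde y^l)$ by $H_k(Px,P\tilde x)$ costs at most $L_2d\|\delta\|$ in expectation, by (7).

3) Replacing $P\delta$ by $\delta$ costs nothing, by (3).

4) Replacing $H_k(Px,P\tilde x)$ by $H_k(x,\tilde x)$ costs at most $\frac12L_2(r(x)+r(\tilde x))\|\delta\|$, by (7).

The result is $P[\nabla F_k(x)-\nabla F_k(\tilde x)]$. By Assumption 2, these vectors aggregate to $\nabla F(x)-\nabla F(\tilde x)=H(x,\tilde x)\delta$. Averaging over $l$ and applying Lemma 2 to the errors completes the proof. ∎

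## APPENDIX B: PROOF OF THEOREM 1

We may assume $\mathcal E<\infty$. Write $v^t=v^t(w^t)$, and let $\mathbb E_t$ denote expectation given the history before round $t$.

### A. The Gradient Bound

Smoothness, (2) and Lemma 3 give
$$\mathbb E_tF(w^{t+1})\le F(w^t)-h\langle\nabla F(w^t),v^t\rangle+\frac L2\big(h^2\|v^t\|^2+h^2V+N_t\big).$$
Use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and $Lh\le1/2$. By Lemma 3 and the definition of $V$,
$$\|v^t-\nabla F(w^t)\|^2\le\frac{L_2^2r_t^4+\Lambda L^2d^2}2,\qquad LhV\le\frac{4L\eta\sigma^2}{\hat S}+\frac{L^2d^2}2.$$
Summing over $t$ yields
$$\frac1T\sum_{t=1}^T\mathbb E\Big[\|\nabla F(w^t)\|^2+\frac12\|v^t\|^2\Big]\le\mathcal E.\tag{8}$$
This proves (4). We also record that
$$Ld\le\sqrt{\mathcal E},\qquad L_2\bar r^2\le\sqrt{2\mathcal E},\qquad hV+\frac1{hT}\sum_tN_t\le\frac{\mathcal E}L.\tag{9}$$

### B. The Curvature Bound

**Step 1: the window length.** Put $Y=\Lambda(L_2\sqrt{\mathcal E}+hL^3)$. Since $\lambda_t\le L$, the claim is trivial unless
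$$\sqrt{\iota Y}+\frac\iota{hT}<\frac L4,\tag{10}$$
which we now assume. Then $\Lambda hL<1/16$, and (9) gives $L_2d\le L$. Let
$$\tau_0=\min\{\sqrt{\iota/Y},\ hT/2\},\qquad n=\lfloor\tau_0/h\rfloor,\qquad \tau=nh.$$
By (10), $\tau_0\ge2/L$. Hence $1\le n\le T/2$ and $1/L\le\tau_0/2\le\tau\le\tau_0$.

**Step 2: two coupled runs.** Fix $t\le T/2$ and condition on the history before round $t$. Let $\mu$ be the smallest eigenvalue of $\nabla^2F(w^t)$, with unit eigenvector $u$.

Since $\Sigma^t\succeq s^2I$, we can write $z^t=z^\circ+s\zeta u$, where $\zeta\sim\mathcal N(0,1)$ is independent of $z^\circ$. Define a second run $\tilde w^i$ by changing $\zeta$ to $-\zeta$ and keeping all other randomness. The two runs have the same law. Tildes mark quantities of the second run.

Their difference $\delta^i=w^i-\tilde w^i$ satisfies $\delta^{t+1}=2s\zeta u$. For $i>t$,
$$\delta^{i+1}=\delta^i-h(g^i-\tilde g^i),\qquad \|\delta^{i+1}-\delta^i\|\le2\sqrt\Lambda hL\|\delta^i\|\le\tfrac12\|\delta^i\|,\tag{11}$$
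by Lemma 4. In particular, $\delta^i\ne0$ almost surely.

We have $\mathbb E\ln|\zeta|\ge-1$ and, by Lemma 2, $\mathbb E_t\|g^i\|\le\sqrt\Lambda G$. Jensen's inequality therefore gives
$$\mathbb E_t\ln\frac{\|\delta^{t+n+1}\|}{\|\delta^{t+1}\|}\le1+\ln\Big(1+\frac{\tau\sqrt\Lambda G}s\Big)\le1+2\iota.\tag{12}$$
The last step uses $\tau\sqrt\Lambda\le\sqrt{\iota/(hL^3)}\le\sqrt\iota/(hL^2)$.

**Step 3: a slowly varying Hessian.** Separate drift from noise by writing $w^i=x^i+M^i$, where
$$x^i=w^t-h\sum_{a=t}^{i-1}v^a,\qquad M^i=\sum_{a=t}^{i-1}\big[z^a-h(g^a-v^a)\big].$$
Put $H_i=H(x^i,\tilde x^i)$, so that $H_t=\nabla^2F(w^t)$. By (7),
$$\|H_{i+1}-H_i\|\le\omega_i:=\tfrac12L_2h\big(\|v^i\|+\|\tilde v^i\|\big).$$
For $i>t$, Lemma 4 and (7) give $v^i-\tilde v^i=H_i\delta^i+e^i$ with $\|e^i\|\le\kappa_i\|\delta^i\|$, where
$$\kappa_i=\sqrt\Lambda\Big(2hL^2+L_2d+L_2\frac{r_i+\tilde r_i}2\Big)+L_2\frac{\|M^i\|+\|\tilde M^i\|}2 .$$

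**Step 4: the Rayleigh quotient.** Define $\psi_i=\langle\delta^i,H_i\delta^i\rangle/\|\delta^i\|^2$. Then $\psi_{t+1}\le\mu+\omega_t$.

Fix $i>t$, and let $\mathbb E_i$ condition on the history of both runs before round $i$. Set
$$\hat\delta=\frac{\delta^i}{\|\delta^i\|},\qquad p=\frac{\delta^{i+1}-\delta^i}{\|\delta^i\|},\qquad a=(H_i-\psi_iI)\hat\delta .$$
Then $a\perp\hat\delta$, $\|a\|\le L$ and $\langle a,H_i\hat\delta\rangle=\|a\|^2$. Also
$$\mathbb E_ip=-h\big(H_i\hat\delta+e^i/\|\delta^i\|\big).$$

By (11), $\|p\|\le1/2$. Hence $\|\hat\delta+p\|^{-2}\le4$ and $\big|\|\hat\delta+p\|^{-2}-1\big|\le10\|p\|$. It follows that
$$\psi_{i+1}-\psi_i\le\omega_i+\frac{2\langle a,p\rangle+\langle p,(H_i-\psi_iI)p\rangle}{\|\hat\delta+p\|^2}\le\omega_i+2\langle a,p\rangle+28L\|p\|^2 .$$
Now
$$2\langle a,\mathbb E_ip\rangle\le-2h\|a\|^2+2h\kappa_i\|a\|\le\tfrac12h\kappa_i^2,$$
and $\|p\|^2\le4\Lambda h^2L^2$. Thus
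$$\mathbb E_i\psi_{i+1}\le\psi_i+\omega_i+\tfrac12h\kappa_i^2+112\Lambda h^2L^3.\tag{13}$$

Also $\ln\|\hat\delta+p\|\ge\ln(1+\langle\hat\delta,p\rangle)\ge\langle\hat\delta,p\rangle-\|p\|^2$. Therefore
$$\mathbb E_i\ln\frac{\|\delta^{i+1}\|}{\|\delta^i\|}\ge-h\psi_i-h\kappa_i-4\Lambda h^2L^2.\tag{14}$$

**Step 5: one window.** Iterating (13) shows that, for $t<i\le t+n$,
$$\mathbb E_t\psi_i\le\mu+X,\qquad X=\mathbb E_t\Big[\sum_{i=t}^{t+n}\omega_i+\frac h2\sum_{i=t+1}^{t+n}\kappa_i^2\Big]+112\,\tau Y .$$
Sum (14) over this range of $i$, compare with (12), and divide by $\tau$. This gives
$$-\mu\le\frac{1+2\iota}\tau+X+\frac1n\,\mathbb E_t\sum_{i=t+1}^{t+n}\kappa_i+4\Lambda hL^2 .$$
Use $\kappa_i\le1/(2\tau)+\tau\kappa_i^2/2$. Since $\tau\ge1/L$, we also have $\Lambda hL^2\le\tau Y$. The right side is nonnegative, so it bounds $\lambda_t=\max\{0,-\mu\}$ as well:
$$\lambda_t\le\frac{4\iota}\tau+116\,\tau Y+\mathbb E_t\Big[\sum_{i=t}^{t+n}\omega_i+h\sum_{i=t+1}^{t+n}\kappa_i^2\Big].\tag{15}$$

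**Step 6: averaging over windows.** Take expectations in (15) and average over $t\le T/2$. Quantities with a tilde have the same expectations as those without. For any nonnegative sequence $(a_i)$,
$$\frac2T\sum_{t=1}^{T/2}\sum_{i=t}^{t+n}a_i\le\frac{4n}T\sum_{i=1}^Ta_i .$$
This bounds the remaining terms as follows, with absolute constants in each $O(\cdot)$.

- By (8), the $\omega_i$ contribute at most $4\tau L_2\sqrt{2\mathcal E}=O(\tau Y)$.
- By (9) and Step 1, each of $\Lambda h^2L^4$, $\Lambda L_2^2d^2$ and $\Lambda L_2^2T^{-1}\sum_i\mathbb E\,r_i^2$ is $O(Y)$. The first part of $\kappa_i$ thus contributes $O(\tau Y)$.
- The increments of $M^i$ are orthogonal, so $\mathbb E\|M^i\|^2\le\sum_{a=t}^{t+n}(N_a+h^2V)$. By (9), the second part of $\kappa_i$ contributes $O(\tau^2L_2^2\mathcal E/L)$.

Finally, the choice of $\tau$ and (10) give
$$\frac\iota\tau\le2\sqrt{\iota Y}+\frac{4\iota}{hT},\qquad \tau Y\le\sqrt{\iota Y},\qquad \frac{\tau^2L_2^2\mathcal E}L\le\frac{\iota Y}L\le\sqrt{\iota Y}.$$
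This proves (5). ∎

## APPENDIX C: PROOF OF THEOREM 2

**The loss.** Let $w=(x_1,x_2,y)$, with blocks $(x_1,x_2)$ and $y$, and width ratios $1/2$ and $1$. Put $\theta=1/(1+\sqrt e)$. Fix a smooth function $b$ supported in $(1/4,3/4)$ with integral $2/\theta$.

Define smooth $2$-periodic functions $f$ and $\Omega$ by
$$(f',\Omega')(x)=\begin{cases}(-1,\ -b(x)),&0\le x\le1,\\ (-1+\theta b(x-1),\ b(x-1)),&1\le x\le2.\end{cases}$$
This is possible because both derivatives integrate to zero over a period. Modulo $2$,
$$f'=-1\ \text{ on }[-\tfrac14,\tfrac54],\qquad f'-\theta\Omega'=-1\ \text{ on }[\tfrac34,\tfrac94].\tag{16}$$

Let $\chi_1$ and $\chi_2$ be fixed smooth functions with compact support, chosen as follows:

- $\chi_1=1$ near $0$, and $\chi_1(y)=0$ for $|y|\ge1/2$;
- $\chi_2(x)=x^2/2$ for $|x|\le1$.

Both devices have the loss
$$F(w)=f(x_1)-\chi_1(y)\,\Omega(x_1)+R^3\sin(x_1/R)\,\chi_2(x_2/R).$$
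Assumptions 1–5 hold with $\sigma=0$, $L_2=c_0$, $L=c_0R$ and $G=c_0R^2$, for an absolute constant $c_0$. Also $\Delta=O(R^3)$.

**The schedule.** Take
$$w^1=(0,0,1),\qquad h=R^{-4},\qquad \Sigma^t=s^2I,\qquad s=e^{-8R^2}.$$
Device 1 always has full width. Device 2 has half width exactly when $(t-1)h\bmod2\in[1,2)$, and then its weight in block 1 is $\theta$. For large $R$, we have $h\le1/(2L)$ and $\iota\le9R^2$. The stated bounds on $A$, $B$, $D$, $hL^3$ and $\iota/(hT)$ follow from $hT\ge R^4$.

**The trajectory.** Let $\mathcal G$ be the event that every noise coordinate up to round $T$ is at most $e^{-7R^2}$ in absolute value. Its complement has probability at most $6T\exp(-e^{2R^2}/2)$. We claim that on $\mathcal G$, for all $t\le T$,
$$|x_1^t-(t-1)h|\le e^{-R^2},\qquad |x_2^t|\le e^{-2R^2},\qquad |y^t-1|\le e^{-R^2}.\tag{17}$$

Suppose (17) holds up to round $t$. By (16), the updates through that round are
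$$\begin{aligned}x_1^{i+1}&=x_1^i+h-\tfrac h2\cos(x_1^i/R)\,(x_2^i)^2+z_1^i,\\ x_2^{i+1}&=\big(1-hR\sin(x_1^i/R)\big)\,x_2^i+z_2^i,\\ y^{i+1}&=y^i+z_3^i .\end{aligned}$$

Any sum of consecutive terms $\sin((i-1)h/R)$ has absolute value at most $1/\sin(h/(2R))\le\pi R/h$. The factors $1-hR\sin(x_1^i/R)$ are positive. By (17), any product of consecutive factors is therefore at most
$$\exp\big(\pi R^2+hTe^{-R^2}\big)\le e^{\pi R^2+1}.$$
It follows that $|x_2^{t+1}|\le Te^{\pi R^2+1}e^{-7R^2}\le e^{-2R^2}$. The deviations of $x_1^{t+1}$ and $y^{t+1}$ are at most $T(e^{-4R^2}+e^{-7R^2})\le e^{-R^2}$. This proves (17) by induction.

**The three estimates.** On $\mathcal G$, we have $r_t=1+o(1)$. Since $\partial_yF$ is bounded, $\mathbb E\,r_t^8=O(T^8)$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes $o(1)$ to $\mathbb E\,r_t^4$. Hence $\bar r^4\le2$.

In a fraction $1/2-o(1)$ of the rounds, $(t-1)h\bmod2\in[0,1)$. On $\mathcal G$, these rounds have $\partial_{x_1}F(w^t)=-1+o(1)$. The average squared gradient is thus at least $1/3$ for large $R$.

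Finally, on $\mathcal G$ we have $\partial_{x_2}^2F(w^t)=R\sin(x_1^t/R)$, so
$$\lambda_t\ge R\max\{0,-\sin(x_1^t/R)\}.$$
During the first $T/2$ rounds, $x_1^t/R$ follows, up to $e^{-R^2}$, a grid of mesh $R^{-5}$ on an interval of length at least $R^3/2$. The average of $\max\{0,-\sin\}$ over this grid tends to $1/\pi>1/4$. This gives the curvature bound. ∎
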